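# Square-Root Regret for Arbitrary Finite Policy Classes in Average Reward MDPs with Bounded Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Optimization, Average Reward, Policy Realizability.

## Summary

We study online policy optimization in average reward Markov decision processes when the learner is given only a finite policy class $\Pi$. We assume that time averages converge under every policy on a time scale $h$, and that every policy covers each mixture of two policies from $\Pi$ within a factor $C$. If $\Pi$ contains an optimal policy, we obtain $\tilde O(\sqrt{T\log|\Pi|})$ regret, with a coefficient that is polynomial in $h$ for fixed $C$ and independent of the number of states. The best possible degree of this polynomial is $\exp(\Theta(\sqrt C))$.

## Contribution(s)

1. Under these two assumptions, with $h$, $C$ and $T$ known, we give an exponential weights algorithm with $\tilde O(\sqrt T)$ expected regret on countable state spaces whenever $\Pi$ contains an optimal policy.

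   **Context:** Powell et al. (2026) removed mixing from tabular policy optimization and left function approximation and infinite state spaces open. Earlier guarantees for large policy classes that are polynomial in the horizon need completeness, an accurate critic, or structure such as low rank. Our running time is linear in $|\Pi|$.

2. We prove that, under the same assumptions, the stationary distribution of a mixture of two policies from $\Pi$ is analytic in the mixture weight on an ellipse determined by $C$ alone.

   **Context:** Classical perturbation bounds give a radius of convergence that shrinks with the mixing or hitting time.

3. We prove that the degree $\exp(\Theta(\sqrt C))$ is necessary, and that covering only an optimal policy does not suffice for polynomial dependence on $h$.

   **Context:** Li (2026) proved super-polynomial lower bounds for policy realizability under concentrability. Our coverage condition is stronger, and we determine the resulting complexity.

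## Abstract

Can policy optimization succeed if all we know about the policy class is that it contains an optimal policy? We show that it can in average reward MDPs with countably many states and $A$ actions, under two assumptions. The first is a uniform bound $h$ on the time needed for averages to converge, which follows either from uniform mixing or from a state with uniformly bounded hitting time. The second is that the stationary distribution of each mixture of two policies in the finite class $\Pi$ is at most $C$ times that of any policy. Given $h$, $C$, $T$ and $\delta\in(0,1]$, our algorithm has expected regret at most
$$(1+\delta)T\Delta_\Pi+(Ah\log T)^{d}\sqrt{T\log|\Pi|},\qquad d=O\big(e^{8\sqrt C}\log(2/\delta)\big),$$
where $\Delta_\Pi$ is the suboptimality of the best policy in $\Pi$. It uses no value function and no resets. Every algorithm needs an exponent $e^{\Omega(\sqrt C)}$, even when $\Delta_\Pi=0$, and the factor $\log(1/\delta)$ is also necessary. The proof shows that coverage makes the average reward analytic, so the value of a policy can be extrapolated from trajectories that almost never follow it.

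## 1 Introduction

Policy optimization (PO) is attractive in large problems because it models only the decision rule. Its guarantees for average reward Markov decision processes (AMDPs) usually rest on two properties of the environment: it forgets its initial state, and the stationary distributions of different policies are comparable. Powell et al. (2026) showed that the first property need not be mixing, since returns to a single state are enough. Their algorithm is tabular, and they name function approximation and infinite state spaces as the next steps.

The least one could ask of a policy class is that it contain an optimal policy. This is called *policy realizability*. Existing analyses ask for much more, such as closure under policy improvement or accurate approximation of the value function of every iterate. There is a reason for this. In episodic problems, realizability and an exploratory reset distribution can still require a number of samples exponential in the horizon (Li, 2026).

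**Question.** *Do recurrence and bounded distribution mismatch allow $\tilde O(\sqrt{T\log|\Pi|})$ regret, with polynomial dependence on the recurrence time, under policy realizability alone?*

We show that they do, for every fixed mismatch coefficient $C$ in the sense of Assumption 4.2. This regime contains problems with long memory and no low-dimensional structure.

**Example 1.1.** Suppose that every trajectory visits a state $\bar s$ at least once every $H$ steps, and that $P(s'|s,a)\le e^{\lambda/H}P(s'|s,a')$ for all $s,s',a,a'$. One decision has a small effect on the dynamics, but the decisions of a whole cycle can have a constant effect. The state space may be infinite, and the rewards are arbitrary in $[0,1]$. Our assumptions hold for every policy class, with $h=2H$ and $C=e^{2\lambda}$ (Section 7). Importance sampling over a cycle, by contrast, can have variance of order $A^H$.

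Our algorithm samples an *anchor* and a *challenger* from a distribution over $\Pi$. It follows the anchor, but at each step defers to the challenger with a small probability $z$. Few actions come from the challenger, so the trajectory can be reweighted with bounded variance to any other challenger in $\Pi$.

This reveals the average reward of each mixture near $z=0$, whereas we need it at $z=1$. Two facts close the gap. First, coverage makes the average reward analytic on a neighborhood of $[0,1]$ that does not shrink with $h$. Second, the extrapolation error is proportional to the suboptimality of the two policies. A fixed order of extrapolation therefore suffices, however small the regret becomes.

**Contributions.** Theorem 5.1 gives the regret bound, including for misspecified classes. Theorem 5.2 gives the lower bounds. Lemma 5.3 is the structural result behind the algorithm.

**Notation.** Measures are row vectors, and inequalities between them are pointwise. The *mass* of $y$ is $\sum_s y(s)$, and $\mu f=\sum_s\mu(s)f(s)$. Since $\pi$ denotes a policy, we write $\varpi=3.14\ldots$ for the circle constant. The notation $\tilde O$ hides powers of $\log T$ whose degree may depend on $C$.

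## 2 Related Work

**Policy optimization in AMDPs.** Abbasi-Yadkori et al. (2019) and Wei et al. (2020) prove regret bounds under uniform mixing. Powell et al. (2026) allow periodic chains. Ganesh & Aggarwal (2025) treat parameterized policies in unichain MDPs, up to approximation errors that policy realizability does not remove. In tabular problems these bounds have a far better dependence on coverage than ours. Two-sided pointwise bounds on all stationary distributions, which imply our coverage condition, are assumed by Wang (2017).

**General policy classes.** Without further structure, known methods pay polynomially in $|\Pi|$ (Azar et al., 2013) or exponentially in the horizon (Kearns et al., 2000). Conservative policy iteration (Kakade & Langford, 2002) and PSDP (Bagnell et al., 2003) avoid both costs under policy completeness. Krishnamurthy et al. (2025) show that these two algorithms fail under realizability alone, and Li (2026) proves lower bounds for all algorithms.

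The closest positive result is by Sekhari et al. (2021), who extrapolate rewards *in time* in low-rank MDPs. We extrapolate in the mixture weight and do not restrict the rank. Our lower bounds borrow their device of hiding rare influential steps behind uninformative observations.

**Extrapolation.** Perturbation expansions of stationary distributions go back to Schweitzer (1968). Related expansions are used in PO by Tang et al. (2020) and in experimental design by Farias et al. (2022). Cortez et al. (2022) extrapolate from small treatment probabilities when outcomes are assumed to be low-degree polynomials. Deriving a low-degree approximation from a region free of singularities is the principle of Barvinok's (2016) interpolation method. Our weight update is that of EXP4 (Auer et al., 2002).

**Table 1:** Selected guarantees. For episodic results, $H$ is the horizon and $\epsilon$ is the accuracy.

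| Work | Guarantee | Policy class | Environment |
|---|---|---|---|
| Powell et al. (2026) | regret $\tilde O(\sqrt{AC_{\rm cov}h^6T})$ | tabular | recurrent state, coverage |
| PSDP | polynomially many episodes | complete | exploratory resets |
| Sekhari et al. (2021) | $\tilde O(H^{4k}A^{3k}\log\lvert\Pi\rvert/\epsilon^2)$ episodes | arbitrary | rank $k$ |
| Li (2026) | $e^{\Omega(H)}$ episodes needed | realizable | resets, all-policy concentrability |
| This work | regret $(Ah\log T)^{\exp(O(\sqrt C))}\sqrt{T\log\lvert\Pi\rvert}$ | realizable | Assumptions 4.1 and 4.2 |

## 3 Preliminaries

An AMDP has a finite or countably infinite state space $\mathcal S$, a set of $A\ge2$ actions, a transition kernel $P$, and rewards $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. We write $P_\pi$ for the kernel induced by $\pi$, and $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$.

Under Assumption 4.1 below, each policy has a unique stationary distribution $\mu^\pi$ and average reward $J^\pi=\mu^\pi r^\pi$. Define
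$$J^*=\sup_\pi J^\pi,\qquad \Delta(\pi)=J^*-J^\pi,\qquad R_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big).$$
The learner follows one trajectory for $T\ge3$ steps. It is given a finite class $\Pi$ with $|\Pi|\ge2$, and we put $\Delta_\Pi=\min_{\pi\in\Pi}\Delta(\pi)$. For two policies $\pi_0,\pi_1$ and $z\in[0,1]$, their *mixture* is
$$\pi_z(a|s)=(1-z)\pi_0(a|s)+z\pi_1(a|s).$$

## 4 Assumptions and Algorithm

### 4.1 Assumptions

**Assumption 4.1 (Bounded averaging time).** There is an integer $h\ge1$ such that every policy $\pi$ has a probability measure $\mu^\pi$ with
$$\Big|\sum_{t=0}^{n-1}\big(P_\pi^tf(s)-\mu^\pi f\big)\Big|\le h\qquad\text{for all } s,\ n,\ \text{and } f:\mathcal S\to[0,1].$$

This allows periodic chains. It follows from the recurrent state assumption of Powell et al. (2026), and also from uniform mixing (Section 7).

**Assumption 4.2 (Coverage).** There is $C\ge1$ such that $\mu^{\pi_z}\le C\mu^\pi$ for all $\pi_0,\pi_1\in\Pi$, all $z\in[0,1]$, and every policy $\pi$.

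One may always take $C$ to be the mismatch coefficient $\sup_{\pi,\pi'}\|\mu^{\pi'}/\mu^\pi\|_\infty$, if it is finite. The learner knows $h$, $C$ and $T$.

### 4.2 Algorithm Details

Fix $\delta\in(0,1]$ and set
$$\varepsilon=\frac\delta{10},\quad m=\lceil2\log_2T\rceil,\quad n=4hm,\quad L=\Big\lceil\frac{4nC^2}\varepsilon\Big\rceil,\quad K=\Big\lceil \frac TL\Big\rceil,\quad \eta=\sqrt{\frac{\log|\Pi|}K}.$$
A *random delay* is a sum of $m$ independent uniform variables on $\{0,\dots,4h-1\}$. Waiting for a random delay brings even a periodic chain close to stationarity.

**Extrapolation weights.** Let
$$\gamma=e^{-7\sqrt C},\qquad k=\Big\lceil\frac2\gamma\log\frac{3C}{\gamma\varepsilon}\Big\rceil,\qquad \tau=\frac\gamma{An},$$
$$Z(v)=\sin^2\Big(\frac{\operatorname{artanh}\sqrt v}{2\sqrt C}\Big),\qquad v_*=\tanh^2(\varpi\sqrt C).$$
Note that $Z(v_*)=1$. For $j=0,\dots,k$, define
$$v_j=\frac{j\tau}k,\qquad z_j=Z(v_j),\qquad c_j=\prod_{l\ne j}\frac{v_*-v_l}{v_j-v_l},\qquad B=\sum_{j=0}^k|c_j|.$$

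**Algorithm 1: Exponential weights with extrapolation**

Let $p_1$ be uniform on $\Pi$. In episode $i=1,2,\dots$:

1. Independently draw an anchor $\alpha_i\sim p_i$, a challenger $\beta_i\sim p_i$, an index $j$ with probability $|c_j|/B$, and a random delay $N$.
2. *Probe* for $N+1$ steps. Mark each step independently with probability $z_j$. Follow $\beta_i$ at marked steps and $\alpha_i$ at the others. Let $Y$ be the reward at the last step.
3. Draw a new random delay $N'$, and follow $\alpha_i$ for $N'+L$ steps.
4. For every $\pi\in\Pi$, compute
$$w(\pi)=\prod_{t\text{ marked}}\pi(a_t|s_t),\qquad \hat\ell_i(\pi)=\frac{1-\operatorname{sign}(c_j)Y}2\cdot\frac{w(\pi)}{\sum_{\pi'}p_i(\pi')w(\pi')}.$$
5. Set $p_{i+1}(\pi)\propto p_i(\pi)\exp(-\eta\hat\ell_i(\pi))$.

## 5 Theoretical Analysis

**Theorem 5.1.** Under Assumptions 4.1 and 4.2, for every $\delta\in(0,1]$ and every initial state, Algorithm 1 satisfies
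$$\mathbb E[R_T]\le(1+\delta)T\Delta_\Pi+(Ah\log T)^d\sqrt{T\log|\Pi|},\qquad d=c_0e^{8\sqrt C}\log(2/\delta),$$
where $c_0$ is an absolute constant.

If $\Pi$ contains an optimal policy, take $\delta=1$ to obtain $\tilde O(\sqrt T)$ regret. For any finite class, $\Delta_\Pi\le1$ shows that the expected regret against the best policy in $\Pi$ is at most $\delta T$ plus the second term. Thus, for fixed $C$ and accuracy, agnostic learning takes a number of steps polynomial in $A$, $h$ and $\log|\Pi|$.

**Theorem 5.2.** There are absolute constants $c,C_0>0$ with the following property. In each case below, for all sufficiently large $h$, there is a class $\Pi$ such that every algorithm satisfies the stated bound on some finite two-action MDP obeying Assumption 4.1.

1. *Dependence on $C$.* Fix $C\ge C_0$, and let $d=\lfloor e^{c\sqrt C}\rfloor$ and $T=h^d$. Assumption 4.2 holds, $\Delta_\Pi=0$, $\log|\Pi|=O(d\log h)$, and $\mathbb E[R_T]\ge T/50$.
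2. *Dependence on $\delta$.* Fix an integer $d\ge2$, and let $\delta=2^{-d}/72$ and $T=h^d$. Assumption 4.2 holds with $C=3$, $\log|\Pi|=O(d\log h)$, and $\mathbb E[R_T]\ge(1+\delta)T\Delta_\Pi+\delta T$.
3. *Covering only an optimal policy.* Let $T=\lfloor e^{c\sqrt h}\rfloor$. An optimal policy $\pi^*\in\Pi$ satisfies $\mu^{\pi^*}\le12\mu^\pi$ for all $\pi$, $\log|\Pi|=O(\sqrt h)$, and $\mathbb E[R_T]\ge T/50$.

Let $d^*(C)$ be the infimum of the exponents $d$ for which regret $O_{C,d}\big((Ah\log T)^d\sqrt{T\log|\Pi|}\big)$ is achievable under our assumptions when $\Delta_\Pi=0$. Part 1 gives $d^*(C)\ge\lfloor e^{c\sqrt C}\rfloor/2$. Together with Theorem 5.1,
$$\log d^*(C)=\Theta(\sqrt C)\qquad\text{as }C\to\infty.$$

The upper bound rests on the following lemma. Write $\kappa(z)=|z|+|1-z|$.

**Lemma 5.3.** Under Assumptions 4.1 and 4.2, fix $\pi_0,\pi_1\in\Pi$. The map $z\mapsto\mu_z:=\mu^{\pi_z}$ extends from $[0,1]$ to a holomorphic $\ell_1$-valued function on
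$$\Omega=\{z\in\mathbb C:(C-1)(\kappa(z)-1)<1\}.$$
For $z\in\Omega$ and $x=|z|/\kappa(z)$,
$$|\mu_z|\le\frac{\mu_x}{1-(C-1)(\kappa(z)-1)}.$$

Neither the region nor the bound involves $h$. The idea is that a pole would produce a complex invariant vector of mass zero. Adding a multiple of its real part to a true occupancy measure would give a policy that almost avoids some state, contrary to coverage.

From Lemma 5.3 we deduce that
$$\Big|\sum_jc_jJ^{\pi_{z_j}}-J^{\pi_1}\Big|\le\varepsilon\big(\Delta(\pi_0)+\Delta(\pi_1)\big).$$
The anchor and challenger are both drawn from $p_i$, so this bias is a small multiple of the algorithm's own regret and can be absorbed. Sections 8 to 11 give the full proofs.

## 6 Conclusion

With bounded averaging time and a fixed coverage coefficient, policy realizability is enough for square-root regret with polynomial dependence on the time scale. The degree of the polynomial is exponential in $\sqrt C$, and this cannot be avoided. The result concerns statistical complexity: the constants are large, and the algorithm enumerates $\Pi$. Finding an oracle-efficient version and adapting to unknown $h$ and $C$ remain open.

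# Supplementary Materials

## 7 Further Discussion of Assumptions 4.1 and 4.2

Suppose that a state $\bar s$ is reached in expected time at most $h_0$ from every state under every policy. Let $T_{\bar s}\ge1$ be the first return time. For $f:\mathcal S\to[0,1]$, the function $V(s)=\mathbb E_s^\pi\sum_{t<T_{\bar s}}(f(s_t)-\mu^\pi f)$ satisfies $|V|\le h_0$ and $V-P_\pi V=f-\mu^\pi f$. The sum in Assumption 4.1 then equals $V-P_\pi^nV$, so $h=\lceil2h_0\rceil$ is valid. Under uniform mixing, summing the total variation distances shows that $h=2t_{\rm mix}$ is valid.

In Example 1.1, changing the policy changes the probability of any cycle from $\bar s$ by a factor of at most $e^\lambda$. A stationary probability is the expected number of visits per cycle divided by the expected cycle length. Hence $C=e^{2\lambda}$ is valid.

The coefficient $C_{\rm cov}$ of Powell et al. (2026) sums over states and concerns only an optimal policy. Ours maximizes over states and concerns the whole class. Every MDP in their setting satisfies Assumption 4.2 with $C=\sup_{\pi,s}1/\mu^\pi(s)$. Part 3 of Theorem 5.2 shows why a pointwise condition on the optimal policy alone is not enough here.

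## 8 Preliminary Lemmas

**Lemma 8.1.** Under Assumption 4.1, every policy $\pi$ has the following properties.

1. The measure $\mu^\pi$ is its unique stationary distribution. After an independent random delay, the law of the state is within $T^{-2}$ of $\mu^\pi$ in total variation, from any start.
2. The map $y\mapsto y(I-P_\pi)$ is invertible on complex $\ell_1$ vectors of mass zero, and its inverse has norm at most $4h$.

*Proof.* The Cesàro averages of $P_\pi^t(s,\cdot)$ converge to $\mu^\pi$ in $\ell_1$, uniformly in $s$. This gives stationarity and uniqueness.

Let $Q=\frac1{4h}\sum_{t<4h}P_\pi^t$. Then $\|Q(s,\cdot)-\mu^\pi\|_1\le1/2$ for all $s$, so $\|yQ\|_1\le\|y\|_1/2$ whenever $y$ has mass zero. A random delay applies $Q^m$, and $2^{-m}\le T^{-2}$. This proves part 1.

For part 2, write $I-Q=(I-P_\pi)W$ with $W=\frac1{4h}\sum_{t<4h}\sum_{l<t}P_\pi^l$. These operators commute, $\|W\|\le2h$, and $\|(I-Q)^{-1}\|\le2$ on vectors of mass zero. ∎

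**Lemma 8.2.** Under Assumption 4.1, there is a function $g(s,a)\in[0,3h]$ such that $\Delta(\pi)=\mu^\pi g^\pi$ for every policy, and every algorithm satisfies
$$\mathbb E[R_T]\le2h+\mathbb E\sum_{t<T}g(s_t,a_t).$$

*Proof.* We use the standard vanishing discount argument. For $\lambda<1$, let $\pi^\lambda$ be an optimal stationary policy for discount $\lambda$, with value $U_\lambda$. The function $V_\lambda=U_\lambda-J^{\pi^\lambda}/(1-\lambda)$ is a weighted average of the partial sums in Assumption 4.1, so $|V_\lambda|\le h$. The discounted optimality equation gives
$$J^*+V_\lambda(s)\ge r(s,a)+\lambda\sum_{s'}P(s'|s,a)V_\lambda(s').$$
Let $V$ be a pointwise subsequential limit as $\lambda\to1$. By bounded convergence,
$$g(s,a):=J^*+V(s)-r(s,a)-\sum_{s'}P(s'|s,a)V(s')\in[0,3h].$$
Averaging under $\mu^\pi$ gives the first claim, and telescoping gives the second. ∎

## 9 Guarantees for the Extrapolation

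### 9.1 Proof of Lemma 5.3

Write $P_x=P_{\pi_x}$, $D=P_1-P_0$ and $\nu=\mu_{1/2}$. By Assumption 4.2, the measures $\mu_x$ for $x\in[0,1]$ are within a factor $C$ of one another.

Call a pair $(f_0,f_1)$ of complex $\ell_1$ vectors a *circulation* if $f_0P_0+f_1P_1=f_0+f_1$. Circulations are closed under linear combinations and under taking real parts. The pair $((1-x)\mu_x,x\mu_x)$ is an example.

Let $(q_0,q_1)$ be a nonnegative circulation, and put $q=q_0+q_1$. Then $q$ is invariant for the policy that follows $\pi_1$ at $s$ with probability $q_1(s)/q(s)$ and follows $\pi_0$ otherwise. (The choice is arbitrary where $q(s)=0$.) Uniqueness of the stationary distribution and Assumption 4.2 give
$$q\ge\|q\|_1\,\mu_x/C\qquad\text{for every }x\in[0,1].\tag{1}$$

For $w\in\ell_1$, let $Gw$ be the solution of mass zero to $(Gw)(I-P_{1/2})=wD$. By Lemma 8.1, $G$ is a bounded operator on $\ell_1$. For a vector $u$ of mass $b$,
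$$(u/2-w,\ u/2+w)\text{ is a circulation}\iff u=b\nu+Gw.\tag{2}$$
Let $X\subset\ell_1$ be the Banach space of vectors supported on the support of $\nu$ with $\|y\|_\nu:=\sup_s|y(s)|/\nu(s)<\infty$.

**Step 1: $G$ is bounded on $X$.** Let $w$ be real with $|w|\le\nu/(16hC)$. We define state-dependent mixture weights $x_l$, starting from $x_0\equiv1/2$. Let $\rho_l$ be the stationary distribution for $x_l$, and put $x_{l+1}=1/2+w/\rho_l$, with $0/0=0$. Since $\rho_l\ge\nu/C$, we have $|w/\rho_l|\le1/(16h)$, so these weights lie in $[0,1]$.

Put $w_l=(x_l-1/2)\rho_l$. Then $\rho_l=\nu+Gw_l$ by (2). Also,
$$(\rho_{l+1}-\rho_l)(I-P_{x_{l+1}})=(w-w_l)D,\qquad w_{l+1}-w=\frac w{\rho_l}(\rho_{l+1}-\rho_l).$$
The first identity and Lemma 8.1 give $\|\rho_{l+1}-\rho_l\|_1\le8h\|w_l-w\|_1$. The second then gives $\|w_{l+1}-w\|_1\le\|w_l-w\|_1/2$.

Hence $\nu+Gw=\lim_l\rho_l\ge0$. Applying this also to $-w$ gives $|Gw|\le\nu$. Scaling and splitting into real and imaginary parts proves the claim.

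**Step 2: an estimate free of $h$.** Fix $z\in\Omega$, and put $\kappa=\kappa(z)$ and $x=|z|/\kappa$. Suppose that $y,\xi\in X$ and $b\in\mathbb C$ satisfy
$$y-(z-\tfrac12)Gy=b\nu+\xi.$$
Let $R=\sup_s|y(s)|/\mu_x(s)$, which is finite, and let $E=\|\xi\|_\nu$. We claim that
$$R\,\big[1-(C-1)(\kappa-1)\big]\le|b|+2C^2E.\tag{3}$$

Apply (2) with $u=y-\xi$ and $w=(z-\frac12)y$. It shows that $f_0=(1-z)y-\xi/2$ and $f_1=zy-\xi/2$ form a circulation of total mass $b$. For $|\omega|=1$, define
$$q_0=|1-z|R\mu_x+\tfrac E2\nu+\operatorname{Re}(\omega f_0),\qquad q_1=|z|R\mu_x+\tfrac E2\nu+\operatorname{Re}(\omega f_1).$$
This pair is a circulation because $(|1-z|,|z|)=\kappa(1-x,x)$. It is nonnegative by the definitions of $R$ and $E$, and its total mass is at least $\kappa R-|b|$. By (1),
$$\kappa R\mu_x+E\nu+\operatorname{Re}\big(\omega(y-\xi)\big)\ge(\kappa R-|b|)\mu_x/C.$$
At a given state $s$, choose $\omega$ with $\omega y(s)=-|y(s)|$. Using $\nu\le C\mu_x$, we get
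$$\frac{|y(s)|}{\mu_x(s)}\le\kappa R\Big(1-\frac1C\Big)+\frac{|b|}C+2CE.$$
Taking the supremum over $s$ and multiplying by $C$ gives (3).

**Step 3: continuation.** Let $M_z=I-(z-\frac12)G$, acting on $X$. Taking $b=0$ in (3) and using $\|y\|_\nu\le CR$ gives
$$\|y\|_\nu\le\frac{2C^3\|M_zy\|_\nu}{1-(C-1)(\kappa(z)-1)}.$$
The set of $z\in\Omega$ at which $M_z$ is invertible is open and contains $1/2$. It is also closed in $\Omega$, because the display bounds the inverses locally uniformly. Since $\Omega$ is convex, $M_z$ is invertible throughout $\Omega$, and $M_z^{-1}\nu$ is holomorphic there.

For $z\in[0,1]$ we have $\mu_z\in X$, and (2) gives $M_z\mu_z=\nu$. So $M_z^{-1}\nu$ is the required extension. The bound is (3) with $b=1$ and $\xi=0$. ∎

### 9.2 The Extrapolation Error

**Lemma 9.1.** We have $z_j\in[0,\tau]$ and $1\le B\le(2e/\tau)^k$. Under Assumptions 4.1 and 4.2, for all $\pi_0,\pi_1\in\Pi$,
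$$\Big|\sum_{j=0}^kc_jJ^{\pi_{z_j}}-J^{\pi_1}\Big|\le\varepsilon\big(\Delta(\pi_0)+\Delta(\pi_1)\big).$$

*Proof.* For $v\in[0,1/4]$ we have $\operatorname{artanh}\sqrt v\le2\sqrt v$, so $z_j\le v_j\le\tau$. The $c_j$ are Lagrange interpolation weights, so they sum to one. They also satisfy $|c_j|\le(k/\tau)^k/(j!(k-j)!)$. Hence $1\le B\le(2k/\tau)^k/k!\le(2e/\tau)^k$.

On $\Omega$, define
$$\Gamma(z)=\mu_z\big((1-z)g^{\pi_0}+zg^{\pi_1}\big).$$
This function is holomorphic, and it equals $\Delta(\pi_z)$ for $z\in[0,1]$. Suppose that $\kappa(z)\le1+1/(2C)$. Then $|z|,|1-z|\le3/2$, and Lemma 5.3 gives $|\mu_z|\le2\mu_x\le2C\min(\mu_0,\mu_1)$. Since $g\ge0$,
$$|\Gamma(z)|\le M:=3C\big(\Delta(\pi_0)+\Delta(\pi_1)\big).$$

The function $Z$ is holomorphic on the unit disc, because it is even in $\sqrt v$. On that disc $|\operatorname{Im}\operatorname{artanh}\sqrt v|<\varpi/4$. The identity $|\sin u|^2+|\cos u|^2=\cosh(2\operatorname{Im}u)$ therefore gives
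$$\kappa(Z(v))\le\cosh\frac{\varpi}{4\sqrt C}\le1+\frac1{2C}.$$
Thus $\Phi=\Gamma\circ Z$ is holomorphic on the unit disc and bounded by $M$.

We have $v_*>\tau$, $\tau\le\gamma/2$, and $1-v_*\ge e^{-2\varpi\sqrt C}\ge\gamma$. For $v_*<\rho<1$, Hermite's remainder formula states that
$$\Phi(v_*)-\sum_jc_j\Phi(v_j)=\frac1{2\varpi\mathrm i}\oint_{|v|=\rho}\frac{\Phi(v)}{v-v_*}\prod_{j=0}^k\frac{v_*-v_j}{v-v_j}\,dv.$$
Letting $\rho\to1$, its absolute value is at most
$$\frac M\gamma\Big(\frac{1-\gamma}{1-\gamma/2}\Big)^{k+1}\le\frac M\gamma e^{-k\gamma/2}\le\frac{\varepsilon M}{3C}.$$
Finally, $\Phi(v_*)=J^*-J^{\pi_1}$, $\Phi(v_j)=J^*-J^{\pi_{z_j}}$ and $\sum_jc_j=1$. ∎

## 10 Analysis of Algorithm 1 and Proof of Theorem 5.1

For the analysis, let the algorithm complete $K$ episodes. These cover the first $T$ steps. Put $D_i=\mathbb E[\Delta(\alpha_i)]=\mathbb E[\Delta(\beta_i)]$.

**Proposition 10.1.** Under Assumptions 4.1 and 4.2,
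$$(1-3\varepsilon)\sum_{i=1}^KD_i\le(1+\varepsilon)K\Delta_\Pi+5B\sqrt{K\log|\Pi|}.$$

*Proof.* Condition on the history before episode $i$, including its first state, and on $\alpha_i$. Let $o$ record $j$, $N$, and the marks, states and actions of the probe. Given $\beta_i=\pi$, the probability of $o$ is $Q(o)w(\pi)$, where $Q$ does not depend on $\pi$. Its marginal probability is $Q(o)\bar w$, where $\bar w=\sum_\pi p_i(\pi)w(\pi)$.

Since $p_i$ has full support, the conditional mean $u_i(\pi)$ of $\hat\ell_i(\pi)$ is the mean of $(1-\operatorname{sign}(c_j)Y)/2$ when the challenger is $\pi$. Given $j$, the probe then runs the mixture $(1-z_j)\alpha_i+z_j\pi$. Lemmas 8.1 and 9.1 give
$$\big|B(1-2u_i(\pi))-J^\pi\big|\le\varepsilon\big(\Delta(\alpha_i)+\Delta(\pi)\big)+B/T^2.\tag{4}$$

Since $w(\pi)\le1$, we have $\sum_\pi p_i(\pi)\hat\ell_i(\pi)^2\le1/\bar w$. The conditional mean of $1/\bar w$ is at most $\sum_oQ(o)$. This sum is the expectation of $A^{\#\text{marks}}$ when marked actions are uniformly random, so it is at most $(1+A\tau)^n\le e^\gamma\le2$.

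Let $\pi^\circ$ attain $\Delta_\Pi$. The exponential weights inequality for nonnegative losses is
$$\sum_i\big(\langle p_i,\hat\ell_i\rangle-\hat\ell_i(\pi^\circ)\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_i\langle p_i,\hat\ell_i^2\rangle.$$
The right side has expectation at most $2\sqrt{K\log|\Pi|}$. By (4),
$$2B\,\mathbb E\big[\langle p_i,u_i\rangle-u_i(\pi^\circ)\big]\ge(1-3\varepsilon)D_i-(1+\varepsilon)\Delta_\Pi-2B/T^2.$$
Sum over $i$, and use $2K/T^2\le2/3\le\sqrt{K\log|\Pi|}$. ∎

**Proposition 10.2.** Under Assumptions 4.1 and 4.2, $\mathbb E[R_T]\le5hL+(1+\varepsilon)L\sum_{i=1}^KD_i$.

*Proof.* Call $g(s_t,a_t)$ the cost of step $t$. Costs are nonnegative, so by Lemma 8.2 it suffices to bound the cost of $K$ complete episodes.

By Lemma 8.1, the last $L$ steps of episode $i$ have expected cost at most $LD_i+3hL/T^2$. The episode has at most $2n$ other steps. For $i=1$, these cost at most $6hn\le hL$.

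For $i\ge2$, condition on the history up to the end of the previous probe. This history determines $p_i$, so the draws of episode $i$ are conditionally independent of its first state. Condition on these draws too. The law of the first state is within $T^{-2}$ of $\mu^{\alpha_{i-1}}$. Replacing it by $\mu^{\alpha_{i-1}}$ changes the expected cost of those other steps by at most $6hn/T^2$.

Let $\pi_z$ be the mixture used in the probe. Assumption 4.2 gives $\mu^{\alpha_{i-1}}\le C\mu^{\pi_z}$, and running $\pi_z$ preserves this bound. During the probe and at its end, the law of the state is therefore at most
$$C\mu^{\pi_z}\le C^2\min(\mu^{\alpha_i},\mu^{\beta_i}).$$
The bound $C^2\mu^{\alpha_i}$ persists during the delay that follows. So these steps have expected cost at most $2nC^2(\Delta(\alpha_i)+\Delta(\beta_i))$, whose mean is $4nC^2D_i\le\varepsilon LD_i$.

The additive terms total at most $2h+hL+6hLK/T^2\le5hL$. ∎

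*Proof of Theorem 5.1.* Since $\varepsilon=\delta/10\le1/10$, we have $(1+\varepsilon)^2/(1-3\varepsilon)\le1+\delta$ and $5(1+\varepsilon)/(1-3\varepsilon)\le8$. Combine the two propositions with $KL\le T+L$ and $K\le T$:
$$\mathbb E[R_T]\le(1+\delta)T\Delta_\Pi+7hL+8BL\sqrt{T\log|\Pi|}.$$
Here $L=O(hC^2\log T/\delta)$. Lemma 9.1 gives
$$\log B=O\big(k(\sqrt C+\log(Ah\log T))\big),\qquad k=O\big(e^{7\sqrt C}(\sqrt C+\log(2/\delta))\big).$$
Since $Ah\log T\ge2$ and $Ce^{7\sqrt C}=O(e^{8\sqrt C})$, the theorem follows. ∎

## 11 Proof of Theorem 5.2

Auxiliary symbols in this section are local to it. The norm $\|\cdot\|_2$ is taken over uniformly random sign vectors.

### 11.1 From Machines to MDPs

A *machine* of length $H$ is a finite randomized automaton. It starts in a random state, reads signs $x_1,\dots,x_H$, and outputs a bit $\rho$. Its state includes the time, and $\rho$ counts as its final state. Write $F(x)=\Pr(\rho=1\mid x)$.

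A *controller* chooses each input as a randomized function of the current state. The machine is *$C$-covered* if the probability of each state under i.i.d. inputs, with any mean in $[0,1]$, is at most $C$ times its probability under any controller. It is *weakly $C$-covered* if this holds for the all-ones input $\mathbf 1$.

**Lemma 11.1.** Suppose that $F$ and a constant $p$ take values in $[1/4,3/4]$, that $\|F-p\|_2\le\xi$ for some $\xi\in(0,1)$, and that $\lambda=F(\mathbf 1)-p>0$. Let $T\le(\lambda/6\xi)^2$. There are a class $\Pi$ of $N=\lceil H/\xi^4\rceil$ policies and a family of finite two-action MDPs, each with a distinguished policy $\pi^{(\theta)}\in\Pi$, such that:

1. Assumption 4.1 holds for every $h\ge4H+2$.
2. If the machine is $C$-covered, Assumption 4.2 holds. If it is weakly $C$-covered, $\mu^{\pi^{(\theta)}}\le C\mu^\pi$ for all $\pi$.
3. If no controller has $\Pr(\rho=1)>F(\mathbf 1)$, then $\pi^{(\theta)}$ is optimal.
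4. Every algorithm has $\mathbb E[R_T]\ge T\Delta_\Pi+\lambda T/6-H$ on some member of the family.

*Proof.* **Construction.** The MDP starts at $\bar s$ and repeats a cycle of length $2H+1$. It spends one step at $\bar s$, then $H$ steps running the machine, then $H$ steps in states that show only the time and $\rho$. The reward is $\rho$ in these last steps and zero elsewhere.

While the machine runs, the MDP state consists of a *label* and a fresh uniform vector $u\in\{\pm1\}^N$. The label is the image, under a bijection, of the machine state paired with a fresh uniform index in $\{1,\dots,W\}$. Action $a\in\{\pm1\}$ feeds the input $au_\theta$ to the machine. Policy $\pi^{(i)}$ plays $u_i$. The family is indexed by $\theta\in\{1,\dots,N\}$ and the bijection.

**Parts 1 to 3.** Part 1 follows from Section 7. Every stationary policy acts as a controller. A mixture of two class members feeds i.i.d. inputs with mean in $[0,1]$, and $\pi^{(\theta)}$ feeds $\mathbf 1$. The stationary probability of an MDP state is the probability of its machine state times a factor that does not depend on the policy. Parts 2 and 3 follow.

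**Part 4.** Choose $\theta$ and the bijection uniformly, and run $K=\lceil T/(2H+1)\rceil$ cycles. For large $W$, drawing the indices without replacement changes the law by at most $\xi$ in total variation. Each label is then uniform among the unused labels, whatever the machine state. So the labels may be regarded as the algorithm's own randomness.

Let $\mathbb P_\theta$ be the resulting law of the observations and actions. Let $\mathbb P_0$ be the law when the outputs are replaced by independent Bernoulli$(p)$ bits.

Fix a cycle. Let $a$ be its vector of $H$ actions while the machine runs, and let $u^{(i)}$ be the sequence of $i$th coordinates of $u$. Under $\mathbb P_0$ the $u^{(i)}$ are independent, so the mutual informations satisfy $\sum_iI(a;u^{(i)})\le H\log2$. By Pinsker's inequality, the coordinatewise product $au^{(\theta)}$ is within $\sqrt{H/N}\le\xi^2$ of uniform in total variation, on average over $\theta$. Since $(F-p)^2\le1/4$,
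$$\frac1N\sum_\theta\mathbb E_0\big(F(au^{(\theta)})-p\big)^2\le\tfrac54\xi^2.$$
The divergence of Bernoulli$(p)$ from Bernoulli$(F)$ is at most $\frac{16}3(F-p)^2$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $8K\xi^2$.

By Pinsker's inequality again, the expected fraction of cycles with $\rho=1$ is at most $p+2\xi\sqrt K+\xi\le p+\lambda/2$. Some member of the family therefore has expected reward at most $TH(p+\lambda/2)/(2H+1)+H$. Comparing with $J^{\pi^{(\theta)}}=H(p+\lambda)/(2H+1)$ proves part 4. ∎

### 11.2 Hiding an Optimal Policy

We need a machine for which $\mathbf 1$ is optimal, although $F$ is almost constant on random inputs. We arrange for the immediate benefit of a correct input to be cancelled by its later effect.

A *cell* is a machine of length $\ell$ whose output is a real number $Y\in[-1/8,1/8]$, together with a nonempty set $I$ of input positions. Coverage is required only of its states before the output. Put $\psi(x)=\mathbb E[Y\mid x]$, and let $\bar x$ be the mean of the inputs in $I$. The *error* of the cell is $\vartheta=\|\psi-\bar x\|_2$.

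**Lemma 11.2.** Given a (weakly) $C_1$-covered cell and an integer $M\ge1$, there is a (weakly) $3C_1$-covered machine of length $M\ell$ such that every controller has $\Pr(\rho=1)\in[1/4,3/4]$, and
$$F(\mathbf 1)=\tfrac34,\qquad \|F-\tfrac58\|_2\le(2^{-M}+\vartheta)/4.$$

*Proof.* Split the input into $M$ blocks. At the start, the machine selects block $b$ with probability $2^{-b}$, and a uniform *test position* among that block's positions in $I$. With the remaining probability there is no test, and $\rho\sim\mathrm{Ber}(3/4)$.

Until the test, the machine runs a fresh cell in each block and keeps a bit $\sigma_b$. These bits are drawn as
$$\sigma_1\sim\mathrm{Ber}(1/2),\qquad \sigma_{b+1}\sim\mathrm{Ber}(1/2+2\sigma_bY_b),$$
where $Y_b$ is the output of the $b$th cell. At the test, it draws $\rho\sim\mathrm{Ber}(1/4)$ if $\sigma_b=1$ and the input is $-1$, and $\rho\sim\mathrm{Ber}(3/4)$ otherwise. Afterwards it keeps only the time, the test position and $\rho$.

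Clearly $F(\mathbf 1)=3/4$. Given the test position, each value of $\sigma_b$ or $\rho$ has probability in $[1/4,3/4]$ under every controller. Given also $\sigma_b$, a controller of the machine acts as a controller of the current cell. This proves the coverage claim.

Fix an input, and let $\psi_b$ and $\bar x_b$ refer to block $b$. Put $w_1=1/2$ and $w_{b+1}=1/2+2\psi_bw_b$. Then $w_b$ is the probability that $\sigma_b=1$, given that the test is in block $b$. Hence
$$F=\frac34-\frac14\sum_{b=1}^M2^{-b}w_b(1-\bar x_b).$$
The recursion gives $2^{-b}w_b\psi_b=2^{-b-1}w_{b+1}-2^{-b-2}$. Therefore the following sum telescopes:
$$\sum_{b=1}^M2^{-b}w_b(1-\psi_b)=\frac12-2^{-M-1}w_{M+1}-2^{-M-2}.$$
It follows that $4|F-5/8|\le2^{-M}+\sum_b2^{-b}|\psi_b-\bar x_b|$. Take norms. ∎

### 11.3 Proof of Part 1

Let $n=\lfloor\sqrt{C/5}\rfloor\ge8$. Define $s,b>0$ by
$$(1-n^{-2})e^{2\varpi\mathrm i/n}=1-bs+\mathrm is.$$
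Then $bs\le21/n^2$ and $s\ge3.9/n$, so $b\le6/n$.

**Choice of frequencies.** We use the Markov–Bernstein inequality of Nevai & Totik (1986). There is an absolute constant $c_1$ such that every real polynomial $f$ of degree at most $D$, where $D\ge2$, satisfies
$$\sup_{u\in\mathbb R}|f'(u)|e^{-|u|}\le c_1\log D\,\sup_{u\in\mathbb R}|f(u)|e^{-|u|}.$$
Give the odd polynomials of degree at most $4d$ the norm $\sup_{\omega>0}|f(\omega)|e^{-b\omega}$. By rescaling, the functional $f\mapsto f'(0)$ has norm at most $c_1b\log(4d)$. For $c$ small enough and $C_0$ large enough, this is at most $1/32$, and $d\ge2$.

The dual unit ball is the convex hull of the compact set consisting of zero and the functionals $f\mapsto\pm e^{-b\omega}f(\omega)$. Hence there are finitely many $\omega_j>0$ and real $a_j$, depending only on $C$, with
$$\sum_ja_j\omega_j=1,\qquad \sum_ja_j\omega_j^m=0\quad(m=3,5,\dots,4d-1),\qquad \sum_j|a_j|e^{b\omega_j}\le\frac1{32}.\tag{5}$$

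**The cell.** Take $\ell$ large, and let $I$ contain all positions. Put
$$\Lambda_j=(1+b\omega_j/\ell)^{-1},\qquad q_j=\frac{\Lambda_j\omega_j}{s\ell}\le1,\qquad U=\sum_j|a_j|\Lambda_j^{-\ell}\le\frac1{32}.$$
The cell draws $j$ with probability $|a_j|\Lambda_j^{-\ell}/U$. It draws a phase $\phi\in\mathbb Z_n$ with probability $(1+\frac12\cos(2\varpi\phi/n))/n$. On input $x_t$, it does one of three things:

- With probability $1-q_j$, it leaves $\phi$ unchanged.
- With probability $q_jn^{-2}$, it redraws $\phi$ uniformly.
- Otherwise, it adds $x_t$ to $\phi$.

Its output is $Y=4U\operatorname{sign}(a_j)\sin(2\varpi\phi/n)$, so $|Y|\le1/8$.

**Coverage.** Fix $j$. Under i.i.d. inputs the phase chain is doubly stochastic, so each phase has probability at most $3/(2n)$. Under any controller, the probability $p_t$ of a given phase satisfies $p_{t+1}\ge(1-q_j)p_t+q_jn^{-3}$. By induction, $p_t\ge n^{-3}$. The cell is therefore $\frac32n^2$-covered.

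**Error.** Initially $\mathbb E[e^{2\varpi\mathrm i\phi/n}]=1/4$. Input $x_t$ multiplies this expectation by
$$1-q_jbs+\mathrm iq_jsx_t=\Lambda_j(1+\mathrm i\omega_jx_t/\ell).$$
Writing $e_m$ for the elementary symmetric polynomials, we obtain
$$\psi(x)=\sum_ja_j\operatorname{Im}\prod_{t=1}^\ell\Big(1+\frac{\mathrm i\omega_jx_t}\ell\Big)=\sum_{m\text{ odd}}(-1)^{(m-1)/2}\Big(\sum_ja_j\omega_j^m\Big)\frac{e_m(x)}{\ell^m}.$$
By (5), the first term is $\bar x$ and the other terms with $m<4d$ vanish. Since $\|e_m\|_2^2=\binom\ell m\le\ell^m/m!$, we get $\vartheta=O_C(\ell^{-2d})$.

**Conclusion.** Take $\ell=\lfloor h^{2/3}\rfloor$ and $M=\lceil d\log_2h\rceil$ in Lemma 11.2. The machine is $C$-covered because $\frac92n^2\le C$. For large $h$, its length $H$ satisfies $4H+2\le h$, and $\|F-5/8\|_2\le\xi:=h^{-d}$.

Lemma 11.1 applies with $\lambda=1/8$ and $T=h^d$. It gives $\Delta_\Pi=0$, $\log|\Pi|=O(d\log h)$, and $\mathbb E[R_T]\ge T/48-H\ge T/50$. ∎

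### 11.4 Proof of Part 2

Let $H=\lfloor(h-2)/4\rfloor$. The machine chooses a uniform set of $d+1$ positions and starts with a sign $y=1$. At each chosen position it multiplies $y$ by the input, and then flips $y$ with probability $1/4$. It outputs $\rho=1$ exactly when the final sign is $1$.

Given the set, $y$ is deterministic until the first chosen position. Afterwards it takes each value with probability in $[1/4,3/4]$ under every controller. So the machine is $3$-covered. Moreover,
$$F(x)=\frac12+\lambda\,e_{d+1}(x)\Big/\binom H{d+1},\qquad \lambda=2^{-d-2}.$$
Apply Lemma 11.1 with $p=1/2$ and $\xi=\lambda\binom H{d+1}^{-1/2}$. For large $h$ it allows $T=h^d$, and it gives $\log|\Pi|=O(d\log h)$ and
$$\mathbb E[R_T]\ge T\Delta_\Pi+3\delta T-H\ge(1+\delta)T\Delta_\Pi+\delta T.\qquad∎$$

### 11.5 Proof of Part 3

We use a cell of length $2\ell$, with $I$ its second half. The cell starts asleep. Each input $-1$ in the first half wakes it with probability $1/\ell$. Once awake, it stores all later inputs.

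On input $\mathbf 1$ the cell stays asleep. Under any controller it stays asleep with probability at least $(1-1/\ell)^\ell\ge1/4$. So it is weakly $4$-covered.

Define
$$f(D)=\min(4D/\ell,1),\qquad \omega(D)=f(D)+\ell\big(f(D+1)-f(D)\big)\in[0,5].$$
Let $[\bar x]$ be $\bar x$ clipped to $[-1/40,1/40]$. A sleeping cell outputs zero. An awake cell outputs $\omega(D')[\bar x]$, where $D'$ counts the inputs $-1$ in the first half after the one that woke it.

Suppose that the first half contains $D$ inputs equal to $-1$. Let $v(D)$ be the expectation of $\omega(D')$, counted as zero if the cell stays asleep. Conditioning on the first such input gives
$$v(0)=0,\qquad v(D)=\frac{\omega(D-1)}\ell+\Big(1-\frac1\ell\Big)v(D-1).$$
By induction $v=f$, so $\psi=f(D)[\bar x]$. This equals $\bar x$ unless $D<\ell/4$ or $|\bar x|>1/40$. Hoeffding's inequality gives $\vartheta=e^{-\Omega(\ell)}$.

Take $M=\ell=\lfloor\sqrt{h/10}\rfloor$ in Lemma 11.2. The machine is weakly $12$-covered and has length $H=2\ell^2$. For large $h$, we have $4H+2\le h$ and $\|F-5/8\|_2\le\xi:=e^{-c'\sqrt h}$, where $c'>0$ is absolute.

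For $c\le c'$, Lemma 11.1 applies with $\lambda=1/8$ and $T=\lfloor e^{c\sqrt h}\rfloor$. It shows that $\pi^{(\theta)}$ is optimal and covered within a factor $12$, that $\log|\Pi|=O(\sqrt h)$, and that $\mathbb E[R_T]\ge T/48-H\ge T/50$. ∎
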